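\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cv}{\operatorname{cv}}
\allowdisplaybreaks

\begin{document}

\title{Telling Explosiveness from Drift Using High-Frequency Volatility:\\
Sharp Bounds on Power and Detection Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boswijk, Yu and Zu use high-frequency volatility to test for and date explosive
behavior under a null hypothesis without drift. We determine how far such results
can be improved when there is an unknown exogenous drift that may change arbitrarily
from day to day. The setting has bounded volatility, no leverage and finitely active
jumps. With $n$ days, an explosive rate $\kappa\asymp n^{-\alpha}$, $0<\alpha<1$, and
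a drift bounded by $n^{\gamma}$, $\gamma>1/2-\alpha$, the minimax real-time detection
delay is asymptotically $\min\{\alpha+\gamma-1/2,\,4(1-\alpha)\}\,\kappa^{-1}\log n$.
A feasible rule attains this bound if, after the onset, the drift is constant and
volatility obeys a law of large numbers. The result includes $\gamma=\infty$, so an
explosive price can be distinguished even from a random walk around an exponential
trend. Without a drift bound, and with Gaussian jumps, daily prices alone give no
power beyond size. We also derive and attain the power envelope of drift-robust tests
against local alternatives with constant volatility.
\end{abstract}

\noindent Keywords: Explosiveness; Stochastic volatility; Unknown drift; Power
envelope; Detection delay.

\section{Introduction}

Since \citet{PWY}, recursive right-tailed unit root tests have been the standard
device for finding bubbles in asset prices. \citet{BYZ}, BYZ hereafter, carry this
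approach over to a continuous-time model with stochastic volatility and jumps. They
truncate intraday returns, divide each daily return by its realized volatility, and
apply the recursive test to the cumulated result. The test has a pivotal null limit.
For a sample of $n$ days and an explosive rate $\kappa=cn^{-\alpha}$, their Theorem~4
bounds the delay of the associated detector by $\kappa^{-1}\log(\kappa^{-1}\log n)$.
For $0<\alpha<1$, this is $(\alpha+o(1))\kappa^{-1}\log n$.

The null model of BYZ has no drift, although expected returns are neither zero nor
constant. The sensitivity of bubble tests to drift is documented by \citet{PSY14},
\citet{Sollis} and \citet{CPS}. Existing remedies give the trend a structure:
\citet{WY} treat polynomial trends, and \citet{Chen} remove an estimated technology
component. Without structure the problem may seem hopeless, because an exogenous trend
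can itself be exponential. The observational equivalence of bubbles and unobserved
fundamentals is an old concern; see \citet{HW}.

In this paper, we show that high-frequency volatility resolves the problem when the
drift is independent of the Brownian price shocks, and we compute the cost. An
explosive process stays within a distance of order $\kappa^{-1/2}$ of an exponential
curve. A Brownian motion of known volatility cannot stay that close to any exogenous
curve for long. Intraday data reveal the volatility, and so put a floor under the
low-frequency variation of the price. Drift and jumps can only add to this variation,
whereas explosive feedback pushes part of it below the floor.

We obtain three results. Our feasible procedures assume no leverage, volatility that is
bounded above and below and has a mild modulus of continuity, finitely active jumps, a
drift that is smooth within each day, and the sampling condition that BYZ use for
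date-stamping.

The first and main result concerns real-time monitoring. If the drift is bounded by
$n^{\gamma}$, where $1/2-\alpha<\gamma\leqslant\infty$, no detector can guarantee a
delay asymptotically shorter than
\[
\min\{\alpha+\gamma-1/2,\ 4(1-\alpha)\}\;\kappa^{-1}\log n .
\]
This holds even with a continuous record, known $\kappa$ and known constant volatility.
The order of the BYZ delay bound therefore cannot be improved by any method that
tolerates such a drift. We construct a rule that attains the constant without knowing
$\kappa$, provided that after the onset the drift is constant and volatility obeys a
law of large numbers. Its false alarm probability vanishes without these two provisos.

The second result is the exact power envelope of drift-robust tests against local
alternatives with constant volatility, together with a feasible point-optimal test. The
envelope also bounds every test based on the ideally devolatized sample that tolerates
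merely a \emph{constant} drift under unknown volatility. At the sample size, onset date
and explosive rate of the BYZ simulations, the envelope is below $0.15$ at the 5\%
level. Against strong local alternatives, on the other hand, robustness leaves the
optimal error exponent unchanged.

The third result is an example in which intraday data are indispensable. With Gaussian
jumps and no bound on the drift, the daily prices of a mildly explosive asset are
asymptotically indistinguishable from those of a null process.

Several ideas are borrowed. The forward representation of an explosive process is
classical \citep{And59}. Our least favorable null adapts the Gaussian mixing of the mean
used by \citet{LS} to test a normal variance, and the use of point-optimal tests follows
\citet{ERS}. The lower bound on the delay uses the change-of-measure argument of
\citet{Lai}. Truncation is due to \citet{Mancini}, and \citet{ALTZ} estimate volatility
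from differenced returns to reduce the effect of drift. Delays of particular detectors
are studied by \citet{Kurozumi} and, for intraday episodes, by \citet{ATZ}. To our
knowledge, neither a consistent explosiveness test nor a sharp bound on power or delay
was available under a drift that is unrestricted across days.

Section~2 presents the model, the variance floor and the example. Section~3 studies
testing and Section~4 studies real-time monitoring. Section~5 concludes. Lemmas and
proofs are in the appendices. Throughout, $B$ is a standard Brownian motion,
$\Rightarrow$ denotes weak convergence, $|\cdot|$ is the Euclidean norm and
$a_+=\max\{a,0\}$.

\section{The Model, Sampling Scheme, and Sample Reconstruction}

Time is measured in days. For $0\leqslant t\leqslant n$, the log price is
\begin{equation}\label{model}
z_t=y_t+\int_0^t\mu_s\,\dd s+J_t,\qquad
\dd y_t=\kappa_t y_t\,\dd t+\sigma_t\,\dd W_t,\qquad
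\kappa_t=\kappa\ind\{t>i_1\},
\end{equation}
where $W$ is a Brownian motion, $y_0$ is fixed and $i_1$ is an integer. The null
hypothesis is $\kappa=0$ and the alternative is $\kappa>0$. The model of BYZ is the case
$\mu=0$. The price is observed at the multiples of $h=1/M$, and for convenience $M$ is a
multiple of 8. We write $\Delta z_i=z_i-z_{i-1}$ and
$\omega_i^2=\int_{i-1}^i\sigma_s^2\,\dd s$. The law of $(\sigma,\mu,J)$ may depend on
$n$, subject to the following assumptions.

\begin{description}
\item[C1] The triple $(\sigma,\mu,J)$ is independent of $W$.
\item[C2] For unknown constants,
$0<\sigma_{\min}\leqslant\sigma_t\leqslant\sigma_{\max}<\infty$. Moreover,
$\sup_{|t-s|\leqslant h}|\sigma_t-\sigma_s|=o_p(1/\log n)$.
\item[C3] $J_0=0$, and $J$ is constant between the jump times of a Poisson process $N$
with fixed intensity $\lambda\geqslant0$.
\item[C4] With probability tending to one, $\mu$ has five continuous derivatives on each
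open day $(i-1,i)$, and $|\mu^{(5)}|\leqslant n^5$ there.
\item[C5] $nh\log^2n\to0$.
\end{description}

Assumption C1 extends the no-leverage condition of BYZ to the drift and the jumps, and
C5 is their A6. The jump sizes are unrestricted, and $\sigma$, $\mu$ and $J$ may depend
on one another. Assumption C4 only prevents the drift from imitating Brownian motion
within a day. Any drift that is constant within days satisfies it, whatever its size.

\subsection{Drift and Devolatization}

The BYZ pseudo-sample approximates the ideal series
$x_i^*=\sum_{j\leqslant i}\Delta(z-J)_j/\omega_j$. Under the null with a constant drift
and deterministic volatility, its increments are independent $N(\mu/\omega_i,1)$
variables. A fall in volatility therefore looks like an acceleration of the price.

For instance, let $\mu>0$, and let $\sigma$ fall from 2 to 1 in the middle of the sample.
Then $x^*_{\lfloor nr\rfloor}/n$ converges uniformly in probability to the function
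$G(r)$ with slopes $\mu/2$ and $\mu$ on the two halves of $[0,1]$. The full-sample
Dickey--Fuller statistic of $x^*$, computed with unit error variance and divided by
$\sqrt n$, converges to
$\operatorname{Cov}(G(U),G'(U))/\operatorname{Var}(G(U))^{1/2}>0$, where $U$ is uniform
on $[0,1]$. The test rejects a true null with probability tending to one.

\subsection{Removing Jumps without Estimating the Drift}

We estimate volatility and remove jumps using only contrasts of neighboring returns.
Divide each day into blocks of eight consecutive returns, and let $r\in\mathbb R^8$ be
the returns in one block. Let $K$ be the orthogonal projection onto the orthogonal
complement of
\[
\{(p(1),\ldots,p(8))':\ p\text{ is a polynomial of degree at most }4\}.
\]
It has rank 3. Let $\iota_1,\ldots,\iota_8$ be the unit vectors, let $\iota$ be their
sum, and put $\phi=h^{1/2}\log(1/h)$. Let $(\hat\jmath,\hat\xi)$ minimize
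$|K(r-\xi\iota_j)|$ over $j$ and $\xi\in\mathbb R$, with ties resolved by the smallest
$j$. The cleaned return of the block is
\[
R(r)=\iota'r-\hat\xi\,\ind\{|Kr|>\phi\}.
\]
With sums taken over the blocks of day $i$, define $x_0=0$ and
\begin{equation}\label{clean}
\Delta x_i=\sum R(r),\qquad
\hat\omega_i^2=\frac83\sum|Kr|^2\,\ind\{|Kr|\leqslant\phi\}.
\end{equation}
Write $\hat V_i=\hat\omega_1^2+\cdots+\hat\omega_i^2$. The series $x$ retains the drift
and is not devolatized. Its key property is the following variance floor.

\begin{theorem}\label{floor}
Suppose that C1--C5 hold and $\kappa=0$. There are a $\sigma$-field $\mathcal G_n$, with
respect to which every $\hat\omega_i$ is measurable, and an event $E_n\in\mathcal G_n$
with $P(E_n)\to1$, such that the following holds on $E_n$. For all $i$,
$\sigma_{\min}^2/2\leqslant\hat\omega_i^2\leqslant2\sigma_{\max}^2$. Given
$\mathcal G_n$, the vector $(x_i)_{i\leqslant n}$ has the law of
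\[
\big((1-1/\log n)^{1/2}B(\hat V_i)+m_i\big)_{i\leqslant n},
\]
where $m$ is a random vector independent of $B$.
\end{theorem}

Under the alternative, for any horizon $i^*>i_1$ and $i_1\leqslant t\leqslant i^*$, we
have instead
\begin{equation}\label{forward}
y_t=\Xi e^{\kappa(t-i_1)}+u_t,\qquad
u_t=-\int_t^{i^*}e^{-\kappa(s-t)}\sigma_s\,\dd W_s,\qquad \Xi=y_{i_1}-u_{i_1}.
\end{equation}
The deviation $u_t$ from the exponential curve has variance at most
$\sigma_{\max}^2/(2\kappa)$, however long the episode lasts. Our procedures exploit the
conflict between this bound and Theorem~\ref{floor}. Daily prices need not reveal the
conflict.

\begin{theorem}\label{daily}
Consider an alternative with $\mu=0$ and $\kappa\log^2n\to0$ that satisfies C1--C3 with
$\lambda>0$. Suppose that the jump sizes are i.i.d.\ normal with fixed variance $s^2>0$,
and that they, $N$, $\sigma$ and $W$ are mutually independent. Then there are a constant
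$\sigma_0>0$ and null processes satisfying C1--C4, with $\sigma\equiv\sigma_0$ and
$J=0$, such that the total variation distance between the two laws of
$(z_0,z_1,\ldots,z_n)$ tends to zero.
\end{theorem}

\begin{remark}
A test that uses only daily prices, and is asymptotically valid under C1--C4, thus has
limiting power at most its level against these alternatives. Take constant volatility,
$\kappa=cn^{-\alpha}$ with $0<\alpha<1$, and $i_1=\lfloor n/2\rfloor$. Then
Theorem~\ref{upper} gives a test based on intraday prices whose two error probabilities
both tend to zero. High-frequency data decide here whether any test is possible.
\end{remark}

\section{Testing Explosiveness}

Fix $c>0$, $\tau\in(0,1)$ and a level $\beta\in(0,1)$. Let $\kappa=c/n$ and
$i_1=\tau n$, along values of $n$ for which this is an integer. The \emph{benchmark
alternative} has $\sigma\equiv1$, $\mu=0$, $J=0$ and $y_0=0$. Under it,
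$n^{-1/2}z_{nt}$ has the law of the process $X^c$ on $[0,1]$ given by
$\dd X^c_t=c\ind\{t>\tau\}X^c_t\,\dd t+\dd B_t$ and $X_0^c=0$.

Let $\eta$ be the solution in $(c,\infty)$ of
\begin{equation}\label{eta}
\coth\big(\eta(1-\tau)\big)=\frac\eta c+\tau\eta\Big(\frac{\eta^2}{c^2}-1\Big).
\end{equation}
It exists and is unique, because the left side decreases and exceeds one, while the right
side increases from one to infinity. Define the increasing function
\[
f(t)=\begin{cases}t,&t\leqslant\tau,\\
\tau\cosh\big(\eta(t-\tau)\big)+(1/\eta+\tau\eta/c)\sinh\big(\eta(t-\tau)\big),&t>\tau,
\end{cases}
\]
and put $f_0=f/(\int_0^1f'^2)^{1/2}$. For a continuous path $X$ with $X_0=0$, let
\begin{equation}\label{q}
q(X)=cX_\tau^2+c^2\int_\tau^1X_t^2\,\dd t-cX_1^2,\qquad
q_+(X)=q(X)+\frac{c^2}{\eta^2}\Big(\int_0^1f_0'\,\dd X\Big)^2,
\end{equation}
where the last integral is defined by integration by parts. Let $\cv_\beta$ be the
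$\beta$-quantile of $q_+(B)$, and set
\[
\Pi(c)=P\big(q_+(X^c)\leqslant\cv_\beta\big),\qquad
\rho=e^{-c(1-\tau)/2}\big(1-c^2/\eta^2\big)^{-1/2}.
\]
Finally, let $\hat X$ be the piecewise linear path through the points
$(\hat V_i/\hat V_n,\,x_i/\hat V_n^{1/2})$, $i=0,\ldots,n$. Here and below, a statistic
that is undefined because a variance estimate vanishes causes no rejection.

\begin{theorem}\label{envelope}
\begin{enumerate}[(i)]
\item There is a null process satisfying C1--C4, with $\sigma\equiv1$, $J=0$ and
$\sup_t|\mu_t|=O_p(n^{-1/2})$, with the following property. Every test based on the
continuous record that has level $\beta$ under this process has power at most $\Pi(c)$
against the benchmark alternative. Moreover, $\Pi(c)\leqslant\rho\beta$.
\item The same bound holds for every test based on $(x_i^*)_{i\leqslant n}$ that has
level $\beta$ under all null processes with constant drift, no jumps, and deterministic,
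positive and continuous volatility.
\item The test that rejects when $q_+(\hat X)\leqslant\cv_\beta$ has asymptotic rejection
probability at most $\beta$ under every null sequence satisfying C1--C5. Under C1--C5,
with $\kappa=c/n$, $i_1=\tau n$, $\mu=0$ and constant volatility, its power converges to
$\Pi(c)$.
\item Let $\Pi^0(c)$ be the largest power against $X^c$ of a level $\beta$ test of the
driftless null $X=B$. Let $k_\beta$ be the $\beta$-quantile of
$\int_\tau^1B_t^2\,\dd t$. As $c\to\infty$,
\[
\log\big(1-\Pi(c)\big)\sim\log\big(1-\Pi^0(c)\big)\sim-k_\beta c^2/2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The proof shows that $q_+\geqslant0$ and that $q_+(X+af)=q_+(X)$ for all $a$. The optimal
test discards the run-up in the direction $f$ and rejects when the remainder is too
\emph{small}. It is a left-tailed test.
\end{remark}

\begin{remark}
BYZ simulate $n=252$, $\kappa=0.015$ and $\tau=1/2$, so that $c=3.78$. They report powers
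of about $0.7$ under stochastic volatility. At $\eta=1.009c$, the left side of
\eqref{eta} exceeds $1.045$ and the right side is below $1.044$. Hence $\eta>1.009c$ and
$\rho<2.92$, so that $\Pi(3.78)<0.15$ at the 5\% level. The null process behind part (ii)
has volatility roughly proportional to $1/f'$, which here falls by a factor of about 16.
Restrictions on volatility could permit more power.
\end{remark}

\begin{remark}
The supremum of the Dickey--Fuller statistics of $X^c$ over fractions $r\in[\tau_0,1]$,
used with a positive critical value, does not attain the exponent in (iv). On the event
$A=\{\sup_t|X_t|\leqslant c^{-1/2}\}$, each numerator
$(X_r^2-r)/2-X_rr^{-1}\int_0^rX_t\,\dd t$ is negative once $c>3/\tau_0$. By the classical
series for the law of $\sup|B|$, this event has Wiener measure at least
$(8/(3\pi))e^{-\pi^2c/8}$. The density \eqref{girs} is at least $e^{-c-1/2}$ on $A$. That
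test therefore misses with probability at least $e^{-3c}$ for large $c$.
\end{remark}

\section{Real-time Monitoring}

We now consider mildly explosive alternatives with an unknown onset. The tolerated drift
is indexed by $\gamma\in(-1/2,\infty]$, where $\gamma=\infty$ imposes no bound.

\begin{description}
\item[C6] With probability tending to one, $\sup_t|\mu_t|\leqslant n^\gamma$.
\item[C7] $\kappa=cn^{-\alpha}$ with $c>0$ and $0<\alpha<1$, and
$\tau_a\leqslant i_1/n\leqslant\tau_b$ for fixed $0<\tau_a<\tau_b<1$.
\end{description}
Define
\[
a^*(\alpha,\gamma)=\min\big\{(\alpha+\gamma-1/2)_+,\ 4(1-\alpha)\big\}.
\]

\begin{theorem}\label{lower}
Let $\kappa$, $\tau_a$ and $\tau_b$ be as in C7, and let $0<a<a^*(\alpha,\gamma)$. Take
$\sigma\equiv1$ and $J=0$. Let $T_n$ be any sequence of stopping times of the continuous
record of $z$, possibly depending on $\kappa$. There are onset dates
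$i_1\in[\tau_an,\tau_bn]$ and deterministic drifts, which satisfy C4 and C6 and vanish
after $i_1$, for which
\[
P\big(i_1<T_n\leqslant i_1+a\kappa^{-1}\log n\big)\to0 .
\]
\end{theorem}

Every detector thus either sounds a false alarm or is late. To match the bound, we measure
the distance of the cleaned series from the family of trends
\[
\mathcal T=\{t\mapsto b_0+b_1t+b_2e^{\theta t}:\ b_0,b_1,b_2,\theta\in\mathbb R\}.
\]
For a window $(i-d,i]\subset(0,n]$ with integer endpoints, let
\[
Q_{i,d}=\inf_{g\in\mathcal T}\
\frac{\sum_{j=i-d+1}^i\hat\omega_j^2\,(x_j-g(j))^2}{(\hat V_i-\hat V_{i-d})^2},
\qquad A_d=\log(n/d)+\sqrt{\log n}.
\]
Put $l_n=\lceil\log n\rceil$. A window is \emph{admissible} if $d\geqslant\log^5n$ and,
for some $\ell\in\{1,2,4,\ldots\}$, both $i$ and $d$ are multiples of $\ell$ and
$l_n\ell\leqslant d\leqslant4l_n\ell$. Let $\hat T$ be the first day $i\leqslant n$ on
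which either
\begin{align}
&8A_d\,Q_{i,d}\leqslant1&&\text{for some admissible window }(i-d,i],\text{ or}
\label{rule1}\\
&|x_i-x_{i-d}|>2dn^\gamma+\sqrt d\,\log n&&\text{for some }1\leqslant d\leqslant i.
\label{rule2}
\end{align}
Set $\hat T=\infty$ if there is no such day. When $\gamma=\infty$, only \eqref{rule1} is
used. The rule requires no input other than the data, $n$, $h$ and $\gamma$. To bound its
delay we need one condition on the explosive period.

\begin{description}
\item[C8] The drift is constant on $(i_1,n]$. There are random variables
$\bar\sigma_n\in[\sigma_{\min},\sigma_{\max}]$ such that, for each fixed $v>0$,
\[
\sup_{i_1\leqslant t\leqslant i_1+4\kappa^{-1}\log n}
E\Big|\kappa\int_t^{t+v/\kappa}\sigma_s^2\,\dd s-v\bar\sigma_n^2\Big|\to0 .
\]
\end{description}
The volatility condition holds, for example, if $\sigma_t$ is the product of a continuous
function of $t/n$ and a bounded stationary ergodic process.

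\begin{theorem}\label{upper}
Suppose that C1--C6 hold. Then $P(\hat T\leqslant n)\to0$ under the null, and
$P(\hat T\leqslant i_1)\to0$ under the alternative. If C7 and C8 also hold, then for every
$a>a^*(\alpha,\gamma)$,
\[
P\big(i_1<\hat T\leqslant i_1+a\kappa^{-1}\log n\big)\to1 .
\]
\end{theorem}

\begin{remark}
When sampled as in C5, the processes in Theorem~\ref{lower} satisfy C1--C8. Hence $a^*$ is
the exact minimax constant over this class. It is positive precisely when $n^\gamma$ is of
larger order than the initial slope $\kappa\sqrt n$ of the bubble. For $|\mu|\leqslant1$,
it equals $\alpha-1/2$ when $1/2<\alpha\leqslant9/10$. When $\alpha\geqslant9/10$ it equals
$4(1-\alpha)$, so that knowing this bound on the drift is of no first-order value. With no
bound on the drift, $a^*$ is below the constant $\alpha$ in the delay bound of BYZ if and
only if $\alpha>4/5$. Theorem~\ref{lower} makes no claim about the model with $\mu=0$.
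\end{remark}

\begin{remark}
The constant 4 can be read off from \eqref{forward}. Over $d$ days, a bubble gives
$Q_{i,d}\approx1/(2\kappa d)$. A Brownian motion is this small with probability about
$e^{-\kappa d/4}$. An exogenous drift can stage about $n/d$ exponential episodes, and one
of them will pass for a bubble unless $\kappa d/4$ exceeds $\log(n/d)$.
\end{remark}

\begin{remark}
Rule \eqref{rule1} needs some restriction on the drift \emph{during} the bubble. Take
$\sigma\equiv1$ and $i^*=\infty$ in \eqref{forward}, and let the drift be
$\kappa\tilde u_t$, where $\tilde u$ is an independent copy of $u$. Then
$u_t+\kappa\int_{i_1}^t\tilde u_s\,\dd s$ has stationary Gaussian increments whose variance
equals the lag. The deviation from the exponential curve is then a Brownian motion.
\end{remark}

\section{Conclusion}

In the absence of leverage, high-frequency volatility separates explosive feedback from
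exogenous drift, even where daily prices cannot. We have found the exact cost of this
robustness in detection delay and, at constant volatility, in local power. The delay bound
of BYZ has the best possible order once a drift polynomially larger than the initial slope
of the bubble is tolerated, and the best constant is $a^*(\alpha,\gamma)$. The thresholds
in \eqref{rule1} and \eqref{rule2} were chosen for the asymptotic theory. We have not
calibrated them for finite samples.

\section*{Appendix A: Lemmas}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The letter $C$ denotes a finite constant that may change between occurrences. We use three
published results.

\begin{description}
\item[F1] \citep{And55} If $Z$ is a centered Gaussian vector and $A$ is convex and
symmetric about the origin, then $P(Z+m\in A)\leqslant P(Z\in A)$ for every fixed $m$, and
hence for every $m$ independent of $Z$.
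\item[F2] \citep{CM} $E\exp(-\frac{s^2}2\int_0^1B^2)=(\cosh s)^{-1/2}$. Markov's inequality
with $s=1/(2\epsilon^2)$ gives
$P(\int_0^1B^2\leqslant\epsilon^2)\leqslant\sqrt2\,e^{-1/(8\epsilon^2)}$.
\item[F3] \citep[Theorem 2.6.7]{VW} Consider a class of functions bounded by $F$ whose
subgraphs shatter no set of five points. For any probability measure and $0<\delta<1$, the
class is covered by $C\delta^{-8}$ balls of $L^2$-radius $\delta F$, where $C$ is
universal.
\end{description}
Since $h\log^2(1/h)$ is increasing near zero, C5 implies
\begin{equation}\label{phi}
n\phi^2\to0 .
\end{equation}

\begin{lemma}\label{block}
Let $r=p+e+\xi\iota_j$, where $Kp=0$ and $|e|\leqslant\phi$. Then
$|R(r)-\iota'(p+e)|\leqslant C\phi$. If $\xi=0$, then $|Kr|\leqslant\phi$ and
$R(r)=\iota'r$.
\end{lemma}

\begin{proof}
The second claim is immediate. A nonzero polynomial of degree at most four cannot vanish at
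six points. Hence $|v|\leqslant C|Kv|$ for all $v$ with at most two nonzero coordinates. If
$|Kr|\leqslant\phi$, then $|K\xi\iota_j|\leqslant2\phi$, so $|\xi|\leqslant C\phi$.
Otherwise, the definition of $(\hat\jmath,\hat\xi)$ gives
$|K(r-\hat\xi\iota_{\hat\jmath})|\leqslant|Ke|\leqslant\phi$. Therefore
$|K(\xi\iota_j-\hat\xi\iota_{\hat\jmath})|\leqslant2\phi$, and
$|\xi-\hat\xi|\leqslant C\phi$.
\end{proof}

For a given block, let $g_j$ and $v_j$ be the integrals of $\sigma\,\dd W$ and
$\sigma^2\,\dd t$ over its $j$th sampling interval, and let $\bar v$ be the average of the
$v_j$. By C2, uniformly over all blocks and all $j$,
\begin{equation}\label{flat}
v_j/\bar v=1+o_p(1/\log n).
\end{equation}

\begin{lemma}\label{approx}
Assume C1--C5. Let either $\kappa=0$ and $i^*=n$, or $0<\kappa\leqslant1$,
$i_1<i^*\leqslant n$ and $\kappa(i^*-i_1)\leqslant4\log n$. Then
$\max_{i\leqslant i^*}|\hat\omega_i^2/\omega_i^2-1|=o_p(1/\log n)$. With probability
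tending to one, for all $i\leqslant i^*$,
\[
\Big|\Delta x_i-\Delta y_i-\int_{i-1}^i\mu_s\,\dd s\Big|\leqslant C\phi\,\Delta N_i
\quad\text{and}\quad\Delta N_i\leqslant\log n .
\]
In the second case, $\Xi$ and $\sup_t|u_t|$ in \eqref{forward} are $O_p(\sqrt n)$.
\end{lemma}

\begin{proof}
Integration by parts gives $|u_t|\leqslant2\sup_{s\leqslant n}|\int_0^s\sigma\,\dd W|$.
This is $O_p(\sqrt n)$ by Doob's inequality, and the last claim follows.

The drift of $z$ is the sum of $\mu_t+\kappa_t\Xi e^{\kappa(t-i_1)}$ and $\kappa_tu_t$,
where terms with $\kappa_t=0$ are absent. With probability tending to one, the first part
has a fifth derivative bounded by $2n^5$ within each day up to $i^*$. On each block it then
differs from a polynomial of degree four by at most $C(nh)^5\leqslant C$. Hence
\[
r=p+g+e+(\text{jumps}),\qquad Kp=0,\qquad
\max_{\text{blocks}}|e|=O_p(\sqrt n\,h)=o_p(\sqrt h/\log n).
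\]
The Gaussian tail bound gives $\max|g|=O_p(\sqrt{h\log(n/h)})=o_p(\phi)$. The probability
that some block contains two jumps is $O(nh)$. The probability that some day contains more
than $\log n$ jumps is at most $n(C/\log n)^{\log n}$. Both tend to zero, and
Lemma~\ref{block} gives the bound on $\Delta x_i$.

On the same event, $\hat\omega_i^2$ differs from $\frac83\sum|K(g+e)|^2$ by at most
$C\phi^2\log n$, which is $o(1/\log n)$ by \eqref{phi}. Given $\sigma$, the variable
$\frac83\sum|Kg|^2$ has variance at most $Ch$. Its conditional mean is
$\omega_i^2(1+o_p(1/\log n))$ uniformly in $i$, by \eqref{flat} and
$\operatorname{tr}K=3$. By Chebyshev's inequality, the probability that it deviates from
this mean by more than $\delta/\log n$ on some day is at most
$Cnh\log^2n/\delta^2\to0$. Finally, $\sum|Ke|^2=o_p(1/\log^2n)$ uniformly in $i$, and the
Cauchy--Schwarz inequality bounds the cross term by $o_p(1/\log n)$.
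\end{proof}

\begin{lemma}\label{ball}
Let $0<\epsilon<1$. Let $w_1,\ldots,w_d\in(0,\epsilon^8]$ sum to one, and put
$t_j=w_1+\cdots+w_j$. There is a universal constant $C$ such that, for every
$m\in\mathbb R^d$,
\[
P\Big(\inf_{g\in\mathcal T}\sum_{j=1}^dw_j\big(B(t_j)+m_j-g(j)\big)^2
\leqslant\epsilon^2\Big)\leqslant C\epsilon^{-32}e^{-1/(8\epsilon^2)} .
\]
\end{lemma}

\begin{proof}
Write $\|v\|_w^2=\sum w_jv_j^2$ and $Z=(B(t_j))_{j\leqslant d}$. Let $\mathcal F$ consist
of the functions $j\mapsto g(j)-m_j$, $g\in\mathcal T$, clipped to
$[-1/\epsilon,1/\epsilon]$.

Suppose that the subgraphs of $\mathcal F$ shatter five points. These have distinct
abscissas. Since clipping is monotone, the two alternating patterns yield
$g,\tilde g\in\mathcal T$ whose difference strictly alternates in sign at the five
abscissas. Then $g-\tilde g$ has four real zeros, so its second derivative has two. That
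derivative is a combination of two exponentials, and hence vanishes identically. Thus
$g-\tilde g$ is affine with four zeros, which contradicts the strict signs. By F3,
$\mathcal F$ is covered by $C\epsilon^{-32}$ balls of $\|\cdot\|_w$-radius $\epsilon^3$.

Outside an event of probability at most $4e^{-1/(2\epsilon^2)}$, we have
$\sup_{t\leqslant1}|B_t|\leqslant1/\epsilon$, and clipping can only reduce the distance to
$Z$. The event in the lemma then puts $Z$ within $\epsilon+\epsilon^3$ of one of the
centers. By F1, each center contributes at most
\[
P(\|Z\|_w\leqslant\epsilon+\epsilon^3)\leqslant
P(\|B\|_{L^2}\leqslant\epsilon+2\epsilon^3)+P(\|B^+-B\|_{L^2}>\epsilon^3),
\]
where $B^+=B(t_j)$ on $(t_{j-1},t_j]$. By F2 and
$(1+2\epsilon^2)^{-2}\geqslant1-4\epsilon^2$, the first term is at most
$Ce^{-1/(8\epsilon^2)}$.

The variable $Y=\|B^+-B\|_{L^2}^2$ has mean $\sum w_j^2/2\leqslant\epsilon^8/2$, and $Y/EY$
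is a convex combination of $\chi_1^2$ variables. Jensen's inequality gives
$E\exp(Y/(4EY))\leqslant\sqrt2$. The second term is therefore at most
$\sqrt2\,e^{-1/(2\epsilon^2)}$.
\end{proof}

The last lemma compares a bubble with an exogenous exponential trend on a window $[0,D]$,
at unit volatility. Put
\[
L=\kappa D,\quad\psi(s)=e^{\kappa s}-1,\quad
I=\int_0^D\psi'^2=\tfrac\kappa2(e^{2L}-1),\quad S(X)=\int_0^D\psi'\,\dd X .
\]
By Girsanov's theorem and It\^o's formula, the solution of
$\dd X=\kappa(X+y)\,\dd s+\dd W$ with $X_0=0$ has density
\[
p_1(X\mid y)=\exp\Big\{\frac\kappa2\big((X_D+y)^2-y^2-D\big)
-\frac{\kappa^2}2\int_0^D(X_s+y)^2\,\dd s\Big\}
\]
with respect to Wiener measure. The process $b\psi+W$ has density
$p_0(X\mid b)=\exp\{bS(X)-b^2I/2\}$. Define
\[
\Lambda(X)=\int_{\mathbb R}p_1(X\mid y)\,\dd y\Big/\int_{\mathbb R}p_0(X\mid b)\,\dd b .
\]

\begin{lemma}\label{ratio}
Let $\dd X=\kappa(X+y)\,\dd s+\dd W$ with $X_0=0$, and let $L\to\infty$. Uniformly in $y$,
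\[
\log\Lambda(X)\leqslant L/4+O_p(\sqrt L),\qquad S(X)/I=y+O_p(\kappa^{-1/2}).
\]
\end{lemma}

\begin{proof}
Expanding the squares and integrating by parts gives, for every real $a$,
\[
\log\frac{p_1(X+a\psi\mid y+a)}{p_1(X\mid y)}=aS(X)+\frac{a^2I}2
=\log\frac{p_0(X+a\psi\mid b+a)}{p_0(X\mid b)} .
\]
Hence $\Lambda(X+a\psi)=\Lambda(X)$. As in \eqref{forward}, we have
$X=(y-u_0)\psi+u-u_0$ with $u_s=-\int_s^De^{-\kappa(t-s)}\,\dd W_t$. Therefore
$\Lambda(X)=\Lambda(u-u_0)$.

Since $\dd u=\kappa u\,\dd s+\dd W$ and $u_D=0$, we have $u_0+\kappa\int_0^Du=-W_D$. It
follows that, for real $v$,
\[
\log p_1(u-u_0\mid u_0+v)=-\frac{\kappa u_0^2}2-\frac L2-\frac{\kappa^2}2\int_0^Du^2
+\kappa vW_D-\frac{\kappa^2Dv^2}2 .
\]
Integrate over $v$, and use $\int p_0\,\dd b\geqslant(2\pi/I)^{1/2}$ and
$I\leqslant\kappa e^{2L}/2$. This gives
\[
\Lambda(X)\leqslant(2L)^{-1/2}
\exp\Big\{\frac L2-\frac{\kappa^2}2\int_0^Du^2+\frac{W_D^2}{2D}\Big\}.
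\]
The process $u$ is centered Gaussian, with $Eu_s^2=(1-e^{-2\kappa(D-s)})/(2\kappa)$ and
$0\leqslant Eu_su_t\leqslant e^{-\kappa|t-s|}/(2\kappa)$. So $\kappa^2\int u^2$ has mean at
least $L/2-1/4$ and variance at most $L/2$. This proves the first claim.

For the second, $S(X)/I=y-u_0+S(u-u_0)/I$, where
$S(u-u_0)=-\kappa u_0-\kappa^2\int_0^De^{\kappa s}u_s\,\dd s$. We have
$E|u_0|\leqslant(2\kappa)^{-1/2}$ and $E|S(u-u_0)|\leqslant\kappa e^L(2\kappa)^{-1/2}$, and
the claim follows.
\end{proof}

\section*{Appendix B: Proof of Theorems}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Theorem \ref{floor}]
Condition on $(\sigma,\mu,J)$. In each block, $r$ is a constant plus the Gaussian vector
$g$, and the blocks are independent. Put $\zeta=8\sum_j(g_j/v_j)/\sum_jv_j^{-1}$. Then
$\operatorname{Var}\zeta=64/\sum_jv_j^{-1}$ and
$\operatorname{Cov}(g_j,\zeta)=\operatorname{Var}\zeta/8$. Hence $\zeta$ is independent of
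$g-\zeta\iota/8$.

Let $\mathcal G_n$ be generated by $(\sigma,\mu,J)$ and the vectors $g-\zeta\iota/8$ of all
blocks. Since $K\iota=0$, each $Kr$ is $\mathcal G_n$-measurable. So are the $\hat\xi$ and
the $\hat\omega_i$, which are functions of these vectors, and so is $R(r)-\zeta$. Given
$\mathcal G_n$, the $\Delta x_i$ are therefore independent normal variables. Their
variances $s_i^2$ are the daily sums of $64/\sum_jv_j^{-1}$.

By \eqref{flat}, $s_i^2=\omega_i^2(1+o_p(1/\log n))$ uniformly in $i$. Let $E_n$ be the
event that, for all $i$, the stated bounds on $\hat\omega_i^2$ hold and
$s_i^2\geqslant(1-1/\log n)\hat\omega_i^2$. By Lemma~\ref{approx}, $P(E_n)\to1$. On $E_n$,
the conditional means and the excess variances can be assigned to the independent vector
$m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{daily}]
Given $(\sigma,N)$, the vector $(\Delta z_i)$ is Gaussian. Denote its mean by $m$ and its
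covariance matrix by $\Gamma$. We first bound $\Gamma$ from below.

Identify $a\in\mathbb R^n$ with a step function on $[0,n]$, and let $\|\cdot\|$ be the
$L^2[0,n]$ norm. Let $w$ solve the Volterra equation $w-G=a$, where
$G(t)=\int_t^n\kappa_sw(s)\,\dd s$. By \eqref{model} and integration by parts,
$\int a\,\dd y=\int w\sigma\,\dd W+y_0G(0)$. If $\mathcal S$ is the union of the days that
contain a jump, then
\begin{equation}\label{gamma}
a'\Gamma a\geqslant\sigma_{\min}^2\|w\|^2+s^2\|a\ind_{\mathcal S}\|^2 .
\end{equation}

Partition the sample into intervals $\mathcal I$ of between $l_n^2$ and $2l_n^2$ days, where
$l_n=\lceil\log n\rceil$, and put $p=1-e^{-\lambda}$. By Hoeffding's inequality, with
probability tending to one, $\mathcal S$ occupies at least a fraction $p/2$ of every
$\mathcal I$. Call this event $F_n$. For $t,t'\in\mathcal I$,
\[
G(t)^2\leqslant2G(t')^2+2|\mathcal I|\kappa^2\int_{\mathcal I}w^2 .
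\]
Average over $t'\in\mathcal S\cap\mathcal I$, integrate over $t\in\mathcal I$, and sum over
the intervals. Since $\kappa l_n^2\to0$, on $F_n$ and for large $n$ this gives
$\|G\|^2\leqslant(4/p)\|G\ind_{\mathcal S}\|^2+\|w\|^2$. Using $a=w-G$ twice, we obtain
\[
\|a\|^2\leqslant2\|w\|^2+2\|G\|^2
\leqslant(4+16/p)\big(\|w\|^2+\|a\ind_{\mathcal S}\|^2\big).
\]
By \eqref{gamma}, $\Gamma-\sigma_0^2\mathrm{Id}$ is positive semidefinite on $F_n$, where
$\sigma_0^2=\min\{\sigma_{\min}^2,s^2\}/(4+16/p)$.

To construct the null process, draw a copy of $(\sigma,N)$ independently of $W$. On $F_n$,
draw the $n$ daily values of $\mu$ from $N(m,\Gamma-\sigma_0^2\mathrm{Id})$, again
independently of $W$. Off $F_n$, set $\mu=0$. Take volatility $\sigma_0$ and no jumps. This
process satisfies C1--C4. The two conditional laws of the daily prices agree on $F_n$, so
the total variation distance is at most $P(F_n^c)\to0$.
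\end{proof}

\begin{proof}[Proof of Theorem \ref{envelope}]
Let $\mathbb W$ be Wiener measure and $P_1$ the law of $X^c$. By Girsanov's theorem and
It\^o's formula,
\begin{equation}\label{girs}
\dd P_1/\dd\mathbb W=\exp\{-c(1-\tau)/2-q(X)/2\}.
\end{equation}
The function $f$ satisfies $f''=0$ on $(0,\tau)$, $f''=\eta^2f$ on $(\tau,1)$, and
$f'(\tau+)-f'(\tau-)=\eta^2f(\tau)/c$. Equation \eqref{eta} is equivalent to
$f'(1)=\eta^2f(1)/c$. Write $q(\cdot,\cdot)$ for the bilinear form of $q$, and put
$\theta=c^2/\eta^2<1$ and $Z(X)=\int_0^1f_0'\,\dd X$. Integration by parts gives
$q(f_0,X)=-\theta Z(X)$ for every continuous $X$ with $X_0=0$. Thus, with
$X^\perp=X-Z(X)f_0$,
\[
q(f_0)=-\theta,\qquad q(f_0,X^\perp)=0,\qquad q_+(X)=q(X^\perp).
\]
In particular, $q_+$ is unchanged by adding multiples of $f$.

If $q(X^\perp)$ were negative, $q$ would be negative definite on the plane spanned by $f_0$
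and $X^\perp$. That plane contains a nonzero path that vanishes at $t=1$, for which
$q\geqslant0$ by \eqref{q}. Hence $q_+\geqslant0$, and its sublevel sets are convex and
symmetric.

The law of $q_+(B)$ has no atoms. Indeed, take a smooth path $g$ with $g(0)=0$ and
$q_+(g)>0$, and write $B$ as a normal multiple of $g$ plus an independent remainder. Given
the remainder, $q_+(B)$ is a nonconstant polynomial in a normal variable. The same argument
applies to $\int_\tau^1B^2$.

\emph{(i)} Let $\xi\sim N(0,\theta/(1-\theta))$ be independent of $W$, and take
$\mu_t=n^{-1/2}\xi f_0'(t/n)$ and $y_0=0$. The rescaled null process has the law $P_0$ of
$B+\xi f_0$. Under $\mathbb W$, the variable $Z$ is standard normal and independent of
$X^\perp$. Passing to $P_0$ only changes the variance of $Z$ to $1/(1-\theta)$. Hence
$\dd P_0/\dd\mathbb W=(1-\theta)^{1/2}e^{\theta Z^2/2}$, and by \eqref{girs},
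\begin{equation}\label{lr}
\dd P_1/\dd P_0=\rho\,e^{-q_+(X)/2}\leqslant\rho .
\end{equation}
Under $P_0$, $q_+(X)$ has the law of $q_+(B)$. By the Neyman--Pearson lemma, the most
powerful level $\beta$ test rejects when $q_+(X)\leqslant\cv_\beta$. Its power is $\Pi(c)$,
and \eqref{lr} gives $\Pi(c)\leqslant\rho\beta$.

\emph{(ii)} Since $f_0$ is strictly increasing, there is a positive continuous volatility
path with $1/\omega_i=n\{f_0(i/n)-f_0((i-1)/n)\}$ for all $i$. Take the constant drift
$\mu=n^{-1/2}\xi$. After averaging over $\xi$, the vector $(n^{-1/2}x_i^*)$ has the law of
$(X_{i/n})$ under $P_0$. Under the benchmark alternative it has the law of $(X_{i/n})$ under
$P_1$. The bound follows from (i).

\emph{(iii)} Under the null, condition on $\mathcal G_n$. By Theorem~\ref{floor} and F1, the
conditional rejection probability on $E_n$ is at most
$P((1-1/\log n)\,q_+(B^{(n)})\leqslant\cv_\beta)$. Here $B^{(n)}$ is the linear
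interpolation of $B$ on a grid of mesh at most $C/n$. Almost surely,
$\sup_t|B_t^{(n)}-B_t|\to0$ uniformly over such grids. Since $q_+$ is continuous and
$q_+(B)$ has no atoms, the bound converges to $\beta$.

Under the stated alternative, Lemma~\ref{approx} applies with $i^*=n$. Together with
\eqref{phi}, it gives $\max_i|x_i-(y_i-y_0)|=O_p(n\phi)=o_p(\sqrt n)$, and
$\hat V_i=\sigma^2i(1+o_p(1))$ uniformly in $i$. Hence $\hat X\Rightarrow X^c$. By
\eqref{girs}, $q_+(X^c)$ has no atoms, and the power converges to $\Pi(c)$.

\emph{(iv)} As $c\to\infty$, both $q(B)/c^2$ and $q_+(B)/c^2$ converge in probability to
$\int_\tau^1B^2$. The distribution function of this limit is continuous, and it is strictly
increasing on $(0,\infty)$ because $\mathbb W$ has full support. Therefore
$\cv_\beta/c^2\to k_\beta$.

Write $\eta=c(1+\delta)$. If $\delta\geqslant1$, then $\rho\leqslant2$. If $\delta<1$, then
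\eqref{eta} and $\coth x\geqslant1+2e^{-2x}$ give $2e^{-4c}\leqslant\delta(1+6c)$, while
$1-\theta\geqslant\delta/2$. In both cases $\log\rho\leqslant Cc$ for $c\geqslant1$. By
\eqref{lr},
\[
1-\Pi(c)\leqslant\rho\,e^{-\cv_\beta/2}\leqslant\exp\{-(1+o(1))k_\beta c^2/2\}.
\]
Conversely, let $k>k_\beta$. By \eqref{girs}, any test with level $\beta$ under $\mathbb W$
has miss probability at least
\[
e^{-c/2-kc^2/2}\big\{\mathbb W(q\leqslant kc^2)-\beta\big\},
\]
and the term in braces has a positive limit. This bounds $1-\Pi^0(c)$ from below. Since
$\Pi(c)\leqslant\Pi^0(c)$, letting $k\downarrow k_\beta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $D=\lceil a\kappa^{-1}\log n\rceil$, so that $L=\kappa D=a\log n+o(1)$. Put
$t_0=\lceil\tau_an\rceil$, $t_k=t_0+kD$ and $\nu=\lfloor(\tau_bn-t_0)/D\rfloor$. Then
$\nu\geqslant n^{1-\alpha}/(C\log n)$.

\medskip\noindent\emph{1) A null process with many exponential episodes.}
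Let $\zeta\sim N(0,t_0)$ and $b_0,\ldots,b_{\nu-1}\sim N(0,n)$ be independent of each other
and of $W$. Define
\[
\mu_t=\zeta/t_0\ \text{ on }[0,t_0],\qquad
\mu_t=b_k\kappa e^{\kappa(t-t_k)}\ \text{ on }(t_k,t_{k+1}],\quad0\leqslant k<\nu,
\]
and $\mu_t=0$ after $t_\nu$. Let $P_\infty$ be the law of the null process with this drift.
Let $P_k$ be the law of the alternative with $i_1=t_k$ and drift
$\mu_t\ind\{t\leqslant t_k\}$.

With probability tending to one, $|\zeta|$ and all $|b_k|$ are at most $\sqrt n\log n$. Call
this event $F_n$. On $F_n$,
\[
|\mu|\leqslant C\big(n^{-1/2}+n^{1/2-\alpha+a}\big)\log n,\qquad
|\mu^{(5)}|\leqslant Cn^{1/2+a}\log n .
\]
Since $\gamma>-1/2$, $a<\alpha+\gamma-1/2$ and $a<4$, the bounds in C4 and C6 hold on $F_n$
for large $n$.

The events $H_k=\{t_k<T_n\leqslant t_{k+1}\}$ are disjoint. We can therefore fix
$k=k_n<\nu$ with $P_\infty(H_k)\leqslant1/\nu$.

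\medskip\noindent\emph{2) The likelihood ratio.}
The laws $P_k$ and $P_\infty$ agree up to time $t_k$. The variable $U=(W_{t_0}-\zeta)/2$ is
$N(0,t_0/2)$. It is uncorrelated with $W_t+\zeta t/t_0$ for every $t\leqslant t_0$. It is
therefore independent of the pair formed by $(z_t)_{t\leqslant t_k}$ and
\[
y_{t_k}-U=y_0+(W_{t_0}+\zeta)/2+W_{t_k}-W_{t_0}.
\]
So the conditional density of $y_{t_k}$, given the record up to $t_k$, is at most
$(\pi t_0)^{-1/2}$.

Let $X_s=z_{t_k+s}-z_{t_k}$ for $0\leqslant s\leqslant D$. Under $P_k$, its conditional
density given the past record is a mixture of the densities $p_1(X\mid y)$, and is at most
$(\pi t_0)^{-1/2}\int p_1(X\mid y)\,\dd y$. Let $\varphi_v$ be the $N(0,v)$ density. Under
$P_\infty$, $X$ is independent of the past, with density
\[
\int p_0(X\mid b)\varphi_n(b)\,\dd b
=\varphi_{n+1/I}\big(S(X)/I\big)\int p_0(X\mid b)\,\dd b .
\]
The likelihood ratio $\mathcal L$ of $P_k$ to $P_\infty$ on $[0,t_{k+1}]$ thus satisfies
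\[
\mathcal L\leqslant\frac{(\pi t_0)^{-1/2}}{\varphi_{n+1/I}(S(X)/I)}\,\Lambda(X).
\]
Under $P_k$, Lemma~\ref{ratio} gives
$S(X)/I=y_{t_k}+O_p(\kappa^{-1/2})=O_p(\sqrt n)$. Also $1/I\leqslant n$ for large $n$. The
first factor is therefore $O_p(1)$, and Lemma~\ref{ratio} yields
$\log\mathcal L\leqslant(a/4)\log n+O_p(\sqrt{\log n})$.

\medskip\noindent\emph{3) Change of measure.}
Since $a<4(1-\alpha)$, we can choose $a'$ with $a/4<a'<1-\alpha$. The event $H_k$ is
determined by the record up to $t_{k+1}$, so
\[
P_k(H_k)\leqslant n^{a'}P_\infty(H_k)+P_k(\mathcal L>n^{a'})
\leqslant n^{a'}/\nu+o(1)\to0 .
\]
Now $P_k(H_k)$ is an average over $(\zeta,b_0,\ldots,b_{\nu-1})$, which is independent of
$W$. Some value of this vector in $F_n$ gives a conditional probability of at most
$P_k(H_k)/P(F_n)\to0$. That value defines the required deterministic drift.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
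\emph{1) False alarms.}
Let $\kappa=0$, fix an admissible window, and condition on $\mathcal G_n$. Put
\[
w_j=\frac{\hat\omega_{i-d+j}^2}{\hat V_i-\hat V_{i-d}},\qquad
\epsilon^2=\frac1{8(1-1/\log n)A_d}.
\]
We have $\sqrt{\log n}\leqslant A_d\leqslant2\log n$. On $E_n$ and for large $n$, it follows
that $\epsilon<1$ and $w_j\leqslant C/\log^5n\leqslant\epsilon^8$. The family $\mathcal T$
is closed under shifts of time, addition of constants and multiplication by constants. By
Theorem~\ref{floor}, Brownian scaling and Lemma~\ref{ball}, on $E_n$,
\[
P(8A_dQ_{i,d}\leqslant1\mid\mathcal G_n)\leqslant C(\log n)^{16}e^{-(1-1/\log n)A_d}
\leqslant C(\log n)^{16}\,\frac dn\,e^{-\sqrt{\log n}} .
\]
For each $\ell$ there are at most $4l_nn/\ell$ admissible windows, each with
$d\leqslant4l_n\ell$. The sum of $d/n$ over all admissible windows is therefore at most
$C\log^3n$. Hence \eqref{rule1} occurs with probability at most
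$P(E_n^c)+C(\log n)^{19}e^{-\sqrt{\log n}}\to0$.

For \eqref{rule2}, the Gaussian tail bound shows that, with probability tending to one,
$|\int_{i-d}^i\sigma\,\dd W|\leqslant\sqrt d\log n$ for all $i$ and $d$. By C6,
Lemma~\ref{approx} and \eqref{phi}, the remaining part of $|x_i-x_{i-d}|$ is at most
$dn^\gamma+Cd\phi\log n\leqslant2dn^\gamma$, again with probability tending to one. Thus
$P(\hat T\leqslant n)\to0$.

Under the alternative, the data up to $i_1$ coincide with those of the null process with the
same $(\sigma,\mu,J,W)$. Hence $P(\hat T\leqslant i_1)\to0$.

\medskip
It remains to bound the delay. Since $a^*<4$, we may assume $a<4$. Put
$D=\lfloor a\kappa^{-1}\log n\rfloor$ and $i^*=i_1+D$. For large $n$, we have
$i^*\leqslant n$ and Lemma~\ref{approx} applies. At least one of the following two cases
holds.

\medskip\noindent\emph{2a) The case $a>(\alpha+\gamma-1/2)_+$.}
Take $d=\lceil1/\kappa\rceil$. By \eqref{forward}, C6 and Lemma~\ref{approx},
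\[
x_{i^*}-x_{i^*-d}=\Xi e^{\kappa D}(1-e^{-\kappa d})+O_p(\sqrt n+n^{\alpha+\gamma}).
\]
Given $\sigma$, the variable $\Xi$ is normal with variance at least $\sigma_{\min}^2i_1$, so
$\sqrt n/|\Xi|=O_p(1)$. The first term is thus of exact order $n^{1/2+a}$ in probability. It
dominates both the remainder and the threshold in \eqref{rule2}, which is
$O(n^{\alpha+\gamma}+\sqrt n\log n)$. Hence $P(\hat T\leqslant i^*)\to1$.

\medskip\noindent\emph{2b) The case $a>4(1-\alpha)$.}
Choose a power of two $\ell$ with $2l_n\ell\leqslant D<4l_n\ell$. Let $(i-d,i]$ be the
largest subinterval of $(i_1,i^*]$ whose endpoints are multiples of $\ell$. It has
$d\geqslant D(1-1/l_n)$ and is admissible for large $n$. All sums below run over the days
$j$ in this window.

By C8, the function $g(t)=x_{i_1}-y_{i_1}+\mu(t-i_1)+\Xi e^{\kappa(t-i_1)}$ belongs to
$\mathcal T$, where $\mu$ is the constant value of the drift after $i_1$. By
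\eqref{forward}, Lemma~\ref{approx} and \eqref{phi},
\begin{equation}\label{resid}
\max_j|x_j-g(j)-u_j|=O_p(\phi D)=o_p(\kappa^{-1/2}).
\end{equation}

Given $\sigma$, the process $u$ is centered Gaussian. Its variance is
$\Sigma_t=\int_t^{i^*}e^{-2\kappa(s-t)}\sigma_s^2\,\dd s$, and its covariances are bounded
by $Ce^{-\kappa|t-s|}/\kappa$. The conditional variance of $\sum\omega_j^2u_j^2$ is
therefore at most $Cd/\kappa^3$. Since $\kappa d\to\infty$,
\[
\sum\omega_j^2u_j^2=\sum\omega_j^2\Sigma_j+o_p(d/\kappa).
\]
Write $F_t(v)=\kappa\int_t^{t+v/\kappa}\sigma_s^2\,\dd s$. For any fixed $v_0>0$,
integration by parts gives
\[
2\kappa\Sigma_t\leqslant2e^{-2v_0}F_t(v_0)+4\int_0^{v_0}e^{-2v}F_t(v)\,\dd v
+\sigma_{\max}^2e^{-2v_0}.
\]
By C8 and dominated convergence, the sum of the first two terms differs from
$\bar\sigma_n^2(1-e^{-2v_0})$ by $o(1)$ in $L^1$, uniformly in $t\in[i_1,i^*]$. As $v_0$ is
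arbitrary, $\sup_tE(2\kappa\Sigma_t-\bar\sigma_n^2)_+\to0$. Cutting the window into pieces
of length $1/\kappa$ and applying C8 also gives
$\sum\omega_j^2=\bar\sigma_n^2d(1+o_p(1))$. Hence
\[
\sum\omega_j^2u_j^2\leqslant(1+o_p(1))\,\bar\sigma_n^4d/(2\kappa).
\]
Combining this with \eqref{resid} and the uniform consistency of $\hat\omega_j^2$, we obtain
$Q_{i,d}\leqslant(1+o_p(1))/(2\kappa d)$. Since $\kappa d\sim a\log n$ and
$A_d\sim(1-\alpha)\log n$,
\[
8A_dQ_{i,d}\leqslant4(1-\alpha)/a+o_p(1).
\]
The constant on the right is below one. So \eqref{rule1} holds with probability tending to
one, and $P(\hat T\leqslant i^*)\to1$.
\end{proof}

\end{document}
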